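# How Many Measurement Matrices Does It Take to Learn an Analysis Operator? Redundancy-free Generalization Error Bounds for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In analysis-based Compressed Sensing, a redundant operator is usually trained with one measurement matrix. The known generalization bounds grow with its redundancy and say nothing about other matrices. We study training with $k$ independent Gaussian matrices at a fixed undersampling ratio. The decoder solves analysis $l_1$-minimization exactly, the noise is Gaussian of a fixed positive level, the tolerance is at least that level, and the squared error is capped at one. For signals of effective dimension $d$ in the unit ball of $\mathbb R^n$, with $n$ large, we prove that order $(n/d)\log^3n$ matrices and $n^2\log^2n$ samples suffice to bound the error on a new matrix by the training error plus any prescribed constant. This holds simultaneously for all full-rank operators, whatever their redundancy, norm or conditioning. The number of matrices is optimal up to logarithms in the worst case. With one matrix no such bound holds at any sample size, and synthesis dictionaries of unrestricted size can require exponentially many matrices. Finally, at small undersampling ratios, we show that any operator with small training error in this setting sparsifies the signals.

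## I. Introduction

Compressed Sensing (CS) recovers $x\in\mathbb R^n$ from $y=Ax+e\in\mathbb R^m$, where $m<n$. Under the analysis model, one chooses $W\in\mathbb R^{N\times n}$ and solves

$$\min_{z\in\mathbb R^n}\|Wz\|_1\quad\text{s.t.}\quad\|Az-y\|\le\varepsilon. \tag{1}$$

Kouni and Panagakis [1] unfold a solver for (1) into an $L$-layer network, DECONET, and learn $W$ from $s$ examples. For a fixed $A$ and operators of bounded norm, they obtain a generalization error of order $\sqrt{NnL/s}$. They ask whether the dependence on $N$ and $L$ can be removed, and what structure the learned operator has.

Both questions lead to a more basic one. The operator is meant to describe the signals, but it is selected for its performance with one particular matrix. When does a small training error certify that $W$ has learned something about the signals? A natural test is whether $W$ still works after $A$ is replaced.

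We answer this question for the program (1) with Gaussian measurements. The deciding resource is the number $k$ of different matrices used in training. The required number depends on an effective dimension $d$ of the signals, defined in Section III. For a union of $p$-dimensional subspaces, with a uniformly random direction in each, $d$ is at least of order $p$.

We work at a fixed CS ratio, with positive noise level, a tolerance at least that level, and a capped squared loss. Our contributions are as follows.

1. In Section IV we prove a generalization bound for new signals and new matrices, uniform over all full-rank operators (Theorem IV.6). At fixed accuracy and noise level, it needs $k\gtrsim(n/d)\log^3n$ and $s\gtrsim n^2\log^2n$. Thus polylogarithmically many matrices suffice when $d$ is proportional to $n$.
2. In Section V we show that order $n/d$ matrices are necessary for such a bound. With one matrix, it fails at every sample size, even if that matrix is kept at test time. For synthesis dictionaries it can fail with exponentially many matrices.
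3. In Section VI we describe the learned operator. It can be pruned to $O(n\log n)$ reweighted rows at a small cost in loss. If its training error and $m/n$ are small, then most signals are close to vectors with compressible analysis coefficients.

| Work | Decoder | Admissible transforms | Test matrix | Samples, at fixed accuracy |
|---|---|---|---|---|
| [2] | ISTA-net | orthogonal | training matrix | $n^2\log L$ |
| [1] | DECONET | bounded norm | training matrix | $NnL$ |
| [4] | ADMM-DAD | bounded frames | training matrix | $NnL$ |
| Here | exact solution of (1) | all full-rank operators | new | $n^2\log^2n$, over $(n/d)\log^3n$ matrices |

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The set $\mathbb B$ is the closed ball of radius $3$ about the origin of $\mathbb R^n$. A *frame* is a matrix $W\in\mathbb R^{N\times n}$ of rank $n$, with $N$ arbitrary. The positive constants $C,c$ may change from line to line. They depend only on the number $\kappa$ that bounds the CS ratio in Section III.

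## II. Related Work: From One Measurement Matrix to Several

### A. Learning with a fixed or a varying matrix

Generalization bounds for unfolded ISTA appear in [2], [3], [6], and bounds for analysis-based networks in [1], [4], [5]; see [7] for a survey. Supervised learning of an analysis operator through an exact minimizer goes back at least to [8]. Sample complexity bounds for related learning problems are given in [9], [10]. None of these bounds compares performance across measurement matrices.

Learned decoders are known to deteriorate when the forward operator changes [11], and training on a family of operators is an effective empirical remedy [12]. In [13], the number of operators determines whether a signal model is identifiable without ground truth, which is a different question from ours. We are not aware of an earlier estimate of the number of matrices needed for a learned regularizer to transfer.

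### B. Tools

We use two published results. The first reduces the redundancy of an operator.

**Theorem II.1** ([14], [15]). *Let $W\in\mathbb R^{N\times n}$ and $0<\eta<1/2$. There is a matrix $W'$ with $N_0=\lceil C\eta^{-2}n\log(n/\eta)\rceil$ rows, each a multiple of a row of $W$, such that $\|Wz\|_1\le\|W'z\|_1\le(1+\eta)\|Wz\|_1$ for all $z$.*

This alone gives no generalization bound, since nearly equal norms can have very different minimizers in (1). Proposition V.2 shows that the obstacle is real. The second result is Gordon's comparison inequality [16], in the form given in [17].

**Theorem II.2.** *Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For compact sets $S_1,S_2$, continuous $\psi$ and $\tau\in\mathbb R$,*

$$\mathbb P\Big(\min_{w\in S_1}\max_{u\in S_2}\{u^TGw+\psi(w)\}<\tau\Big)\le2\,\mathbb P\Big(\min_{w\in S_1}\max_{u\in S_2}\{\|w\|h^Tu+\|u\|g^Tw+\psi(w)\}\le\tau\Big).$$

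We also use Gaussian and spherical concentration, Hoeffding's inequality, volumetric covering bounds, and the usual estimates for Gaussian singular values [22].

## III. Learning an Analysis Operator from Several Matrices

Fix $\kappa\ge2$, and assume throughout that

$$n/\kappa\le m\le n/2,\qquad0<\sigma\le1,\qquad\varepsilon\ge\sigma.$$

A measurement matrix has independent $\mathcal N(0,1/m)$ entries. The noise is $e\sim\mathcal N(0,\sigma^2I/m)$, so that $\|e\|\approx\sigma$. Signals follow an unknown distribution $\mathcal D$ on the unit ball. Matrices, noises and signals are independent.

**Definition III.1.** We say that $\mathcal D$ has *effective dimension* (at least) $d\in[1,n]$ if

$$\mathbb E\exp\big(d\,\varphi(x)^2\big)\le3\quad\text{for every odd, 1-Lipschitz }\varphi:\mathbb R^n\to\mathbb R. \tag{2}$$

Every distribution on the unit ball satisfies (2) with $d=1$. By spherical concentration, the uniform distribution on the unit sphere of a $p$-dimensional subspace satisfies it with $d=\max\{1,cp\}$. Condition (2) is preserved by arbitrary mixtures. It therefore covers sparse and cosparse union-of-subspaces models with uniform directions, under any distribution of the subspace.

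The training set uses matrices $A_1,\dots,A_k$. It consists of $s$ signals $x_j$ with measurements $y_j=A_{i(j)}x_j+e_j$, and each matrix is used $s/k$ times. For a solution $\hat x$ of (1), the loss is

$$\ell(\hat x,x)=\min\{\|\hat x-x\|^2,1\}.$$

The cap is the largest possible error of the zero decoder. The training loss and the true loss are

$$\hat{\mathcal L}(W)=\frac1s\sum_{j=1}^s\ell(\hat x_j,x_j),\qquad\mathcal L(W)=\mathbb E_{x,e,A}\,\ell(\hat x,x).$$

The true loss uses a **new matrix**. If (1) has several solutions, we take the best one in $\hat{\mathcal L}$ and the worst one in $\mathcal L$. Our upper bound then applies to every selection rule.

## IV. Generalization Analysis

We first replace the level sets of all operators by finitely many families of convex sets. We then compare the loss with a surrogate built from least-squares values over these sets. The main step is to show that averaging over the signals makes those values much less sensitive to $A$. As a result, each training matrix contributes order $md$ to the exponent of a deviation bound. The families have entropy about $n^2$, which explains the condition $kd\gtrsim n$.

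**Assumption IV.1.** The accuracy parameter satisfies $0<\gamma\le c$, for a sufficiently small $c$. We set

$$\lambda=\gamma^2\sigma^3,\qquad\eta=\gamma^3\sigma^3,$$

and assume that $n\ge C\eta^{-2}\log n$, for a sufficiently large $C$.

In particular, $\log(n/\eta)\le2\log n$.

### A. Covering the level sets

For $t\ge0$, put $K_t(W)=\{z\in\mathbb B:\|Wz\|_1\le t\}$. We call two sets *close* if their Hausdorff distance is at most $30\eta$.

**Lemma IV.2.** *To every frame $W$ one can assign a family $\mathcal F_W$ of nonempty, symmetric, compact, convex subsets of $\mathbb B$, including $\{0\}$, such that:*

1. *every $K_t(W)$ is close to a member of $\mathcal F_W$, and every member is close to some $K_t(W)$;*
2. *$|\mathcal F_W|\le n^C$;*
3. *at most $\exp(H)$ different families occur, where $H=C\eta^{-2}n^2\log^2n$.*

*The family $\mathcal F_W$ also has property 1 for the operator $W'$ of Theorem II.1.*

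*Proof.* Write $W'=U\operatorname{diag}(b)O$, where $U\in\mathbb R^{N_0\times n}$ has orthonormal columns and $O$ is orthogonal. Then

$$\|v\|\le\|Uv\|_1\le\sqrt{N_0}\,\|v\|. \tag{3}$$

For $t>0$, the set $K_t(W')$ equals $\{z\in\mathbb B:\|U\operatorname{diag}(a)Oz\|_1\le1\}$ with $a=b/t$.

We use the following observation. Suppose that, on $\mathbb B$, each of two norms is at most $1+\eta$ wherever the other is at most $1$. Dividing by $1+\eta$ shows that their unit balls, intersected with $\mathbb B$, are within Hausdorff distance $3\eta$. This applies first to $K_t(W)$ and $K_t(W')$.

Let $\Gamma=(1+\eta)^J$ be the least integer power of $1+\eta$ that is at least $3\sqrt{N_0}/\eta$. Then $J\le C\eta^{-1}\log n$. We make four further changes.

(a) Replace $U$ by a nearest point of an $\eta/\sqrt{N_0}$-net, in spectral norm, of the matrices with orthonormal columns. This changes $\|Uv\|_1$ by at most $\eta\|v\|$. By (3) and the observation, the set moves by at most $3\eta$.

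(b) Replace $O$ by a nearest point of an $\eta$-net of the orthogonal group. This applies an orthogonal map to the set and moves it by at most $3\eta$.

(c) Raise every $a_i<1/\Gamma$ to $1/\Gamma$. On $\mathbb B$, the norm changes by at most $3\sqrt{N_0}/\Gamma\le\eta$, so the set moves by at most $3\eta$.

(d) Round each $a_i$ down to a power of $1+\eta$ and cap it at $\Gamma$, obtaining $a'$. Match points $z,z'$ by the relation $\operatorname{diag}(a)Oz=\operatorname{diag}(a')Oz'$, and suppose that one of them lies in its set. By (3), the common vector has Euclidean norm at most $1$. The capped coordinates of $Oz$ and of $Oz'$ therefore have norm at most $1/\Gamma$, while the other coordinates agree up to a factor $1+\eta$. Hence $\|z-z'\|\le3\eta+2/\Gamma\le5\eta$. Shrinking the matched point into $\mathbb B$ costs at most another $5\eta$.

Let $\mathcal F_W$ consist of $\{0\}=K_0(W)$ and the sets obtained for $t>0$. The total displacement is at most $22\eta$, which proves property 1 for both $W$ and $W'$.

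As $t$ increases, $a'$ decreases coordinatewise in a grid with $2J+1$ values per coordinate. Its values form a chain with at most $2nJ+1$ elements, which gives property 2. Every chain is a subset of a maximal chain, and there are at most $n^{2nJ}$ maximal chains. The number of families is thus at most

$$\big(3\sqrt{N_0}/\eta\big)^{N_0n}\,(3/\eta)^{n^2}\,(2n)^{2nJ+1}\le\exp(H).\qquad\square$$

### B. Near-minimizers under a new matrix

For a new matrix, all points of a convex set with nearly minimal residual lie at nearly the same distance from $x$. The proof adapts the Gaussian comparison method of [17], [18] and the use of concave localized widths in [19]; see also [20].

**Lemma IV.3.** *Fix $\|x\|\le1$ and a nonempty compact convex set $K\subset\mathbb B$. There is a deterministic number $r_K$ with the following property. With probability at least $1-C\eta^{-1}\exp(-c\eta^2m)$ over $(A,e)$, if $\min_{z\in K}\|Az-y\|>0$, then every $z\in K$ satisfies*

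$$\frac{\sigma^2}{150}\big(\|z-x\|-r_K\big)^2\le\|Az-y\|-\min_{z'\in K}\|Az'-y\|+16\eta. \tag{4}$$

*Proof.* Put $w(z)=(z-x,-\sigma)\in\mathbb R^{n+1}$, so that $\|w(z)\|\le5$. Then $Az-y=Gw(z)/\sqrt m$ for a standard Gaussian matrix $G$. For $r\in[\operatorname{dist}(x,K),4]$, define

$$\omega(r)=m^{-1/2}\,\mathbb E\max\{g^Tw(z):z\in K,\ \|z-x\|\le r\}.$$

Since $K$ is compact and convex, $\omega$ is continuous and concave. The second derivative of $\sqrt{r^2+\sigma^2}$ is at least $\sigma^2/75$ on this interval. Let $r_K$ minimize $\sqrt{r^2+\sigma^2}-\omega(r)$, and let $v$ be the minimum value. Strong convexity gives

$$\sqrt{r^2+\sigma^2}-\omega(r)\ge v+\frac{\sigma^2}{150}(r-r_K)^2. \tag{5}$$

Take a grid of mesh at most $\eta$ that contains $r_K$ and both endpoints. By Gaussian concentration, the following hold outside an event of probability $C\eta^{-1}\exp(-c\eta^2m)$:

- $|\|h\|/\sqrt m-1|\le\eta$;
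- at each grid radius, the normalized maxima for $g$ and for $-g$ are within $\eta$ of $\omega(r)$.

On this event, round $\|z-x\|$ up to the grid and apply (5). For every $z\in K$, we obtain

$$\frac{\|w(z)\|\|h\|+g^Tw(z)}{\sqrt m}\ge v+\frac{\sigma^2}{150}\big(\|z-x\|-r_K\big)^2-8\eta.$$

Apply Theorem II.2 with $S_1=w(K)$ and $S_2$ the unit sphere. With the stated probability,

$$\|Az-y\|\ge v+\frac{\sigma^2}{150}\big(\|z-x\|-r_K\big)^2-9\eta\qquad(z\in K). \tag{6}$$

On the same auxiliary event, the maximizer at radius $r_K$ gives

$$\max_{z\in K}\{g^Tw(z)-\|w(z)\|\|h\|\}\ge-\sqrt m\,(v+6\eta).$$

Apply Theorem II.2 to $-G^T$, with the two sets interchanged. With the stated probability,

$$\max_{\|u\|=1}\min_{z\in K}\langle u,Az-y\rangle\le v+7\eta.$$

If $y\notin AK$, the left side equals the distance from $y$ to the convex set $AK$. Combining this with (6) proves (4). $\square$

### C. A surrogate for the loss

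Fix a family $\mathcal F$ from Lemma IV.2. For a compact convex set $K$ with $0\in K\subset\mathbb B$, and for $\tau\in\{0,\lambda\}$, let

$$F_{K,\tau}=\min_{z\in K}\big\{\|Az-y\|^2+\tau\|z-x\|^2\big\},\qquad\bar F_{K,\tau}(x)=\big(\mathbb E_{A,e}\sqrt{F_{K,\tau}}\big)^2.$$

We measure how atypical a sample is by

$$Z(x,e,A)=\min\Big\{1,\ \max_{K\in\mathcal F,\ \tau\in\{0,\lambda\}}|F_{K,\tau}-\bar F_{K,\tau}(x)|\Big\}.$$

We have $F_{K,\tau}\le\|y\|^2+1$, and $\sqrt{F_{K,\tau}}$ is a $5/\sqrt m$-Lipschitz function of $G$. Gaussian concentration, a union bound and Assumption IV.1 therefore give, for every $x$,

$$\mathbb P_{A,e}(Z>\eta)\le\eta,\qquad\mathbb E_{A,e}Z\le2\eta. \tag{7}$$

Put $\hat\varepsilon=\min\{\varepsilon,\|y\|\}$ and

$$Q(K)=F_{K,\lambda}-F_{K,0}+|F_{K,0}-\hat\varepsilon^2|.$$

Note that $\hat\varepsilon^2=\min\{\varepsilon^2,F_{\{0\},0}\}$. Define $\bar Q(K)$ by replacing every $F$ by $\bar F$, including the one in $\hat\varepsilon^2$. The surrogate loss is

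$$\pi_{\mathcal F}(x)=\min\Big\{1,\ \lambda^{-1}\min_{K\in\mathcal F}\bar Q(K)\Big\}\in[0,1].$$

It depends on neither the matrix nor the noise, and it depends on the operator only through $\mathcal F$.

Finally, let $\mathcal A=\{A:\|A\|\le3\sqrt\kappa\}$. Then $\mathbb P(A\notin\mathcal A)\le\exp(-n/2)$.

**Lemma IV.4.** *Suppose that $\mathcal F$ has property 1 of Lemma IV.2 for the frame $W$, and let $\|x\|\le1$.*

*(a) For every $A\in\mathcal A$, every $e$ and every solution $\hat x$ of (1),*

$$\pi_{\mathcal F}(x)\le\ell(\hat x,x)+C(Z+\eta)/\lambda.$$

*(b) For a new pair $(A,e)$, the worst solution satisfies $\mathbb E_{A,e}\,\ell(\hat x,x)\le\pi_{\mathcal F}(x)+C\gamma$.*

*Proof.* Write $K_t=K_t(W)$, and let $t^*$ be the optimal value of (1). We record two facts. First,

$$\|A\hat x-y\|=\hat\varepsilon=\min\{\|Az-y\|:\|Wz\|_1\le t^*\}. \tag{8}$$

If $\|y\|\le\varepsilon$, then $t^*=0$ and the only competitor is $z=0$. Otherwise $t^*>0$, and a competitor with residual below $\varepsilon$ could be shrunk, contradicting optimality.

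Second, suppose that $A\in\mathcal A$ and $Z<1$. Then $\|y\|^2\le3$, so all values $F_{K,\tau}$ are at most $4$. Replacing $K$ by a close set changes $\sqrt{F_{K,\tau}}$ by at most $30(\|A\|+1)\eta$. Consequently,

$$|Q(K_t)-\bar Q(K)|\le C(Z+\eta)\quad\text{whenever }K\in\mathcal F\text{ is close to }K_t. \tag{9}$$

(a) The claim is trivial if $Z=1$ or $\ell=1$. Otherwise $\hat x\in K_{t^*}$. By (8), we have $F_{K_{t^*},0}=\hat\varepsilon^2$ and $F_{K_{t^*},\lambda}\le\hat\varepsilon^2+\lambda\ell$. Hence $Q(K_{t^*})\le\lambda\ell$, and (9) gives the claim.

(b) We may assume that $\pi_{\mathcal F}(x)<1$. Choose a member of $\mathcal F$ minimizing $\bar Q$, and a level set $K_{\bar t}$ close to it. With probability at least $1-C\eta$, we have $A\in\mathcal A$, $Z\le\eta$ and $\|y\|\ge\sigma/2$, and Lemma IV.3 applies to all members of $\mathcal F$. We work on this event, where $\hat\varepsilon\ge\sigma/2$.

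By (9) and $\eta=\gamma\lambda$,

$$Q(K_{\bar t})\le\lambda\big(\pi_{\mathcal F}(x)+C\gamma\big)\le2\lambda.$$

Let $z_0$ attain $F_{K_{\bar t},\lambda}$. The definition of $Q$ yields

$$\|z_0-x\|^2\le\pi_{\mathcal F}(x)+C\gamma\le2,\qquad\|Az_0-y\|^2\le\hat\varepsilon^2+2\lambda,\qquad F_{K_{\bar t},0}\ge\hat\varepsilon^2-2\lambda. \tag{10}$$

Set $t=\max\{\bar t,t^*\}$. By (8) and (10), the least squared residual on $K_t$ is at least $\hat\varepsilon^2-2\lambda\ge\sigma^2/9$. Every point $z$ of the segment $[z_0,\hat x]$ satisfies $\|Wz\|_1\le t$ and has squared residual at most $\hat\varepsilon^2+2\lambda$. If $z\in\mathbb B$, it therefore belongs to $K_t$, and its residual exceeds the least one by at most $6\lambda/\sigma$.

Choose $K\in\mathcal F$ close to $K_t$. Its least residual is at least $\sigma/3-C\eta>0$. Applying (4) to a point of $K$ nearest to $z$, we get

$$\big|\|z-x\|-r_K\big|\le\frac C\sigma\sqrt{\frac\lambda\sigma+\eta}+C\eta\le C\gamma\qquad\text{for all }z\in[z_0,\hat x]\cap\mathbb B.$$

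This includes $z=z_0$, so all these points satisfy $\|z-x\|\le\|z_0-x\|+C\gamma<2$. Points on the boundary of $\mathbb B$ are at distance at least $2$ from $x$. The segment therefore stays inside $\mathbb B$, and $\|\hat x-x\|\le\|z_0-x\|+C\gamma$. Together with (10) and $\ell\le1$, this proves (b). $\square$

### D. Lipschitzness with respect to the measurement matrix

Define $\Theta(A)=\mathbb E_{x,e}Z(x,e,A)$. The next result is the only place where the effective dimension is used. The residual of a projection onto a symmetric convex set is an odd Lipschitz function of the data. By (2), it cannot align with one fixed direction for many signals.

**Proposition IV.5.** *If $\mathcal D$ has effective dimension $d$, then*

$$|\Theta(A)-\Theta(A')|\le C\sqrt{\frac{\log n}d}\;\|A-A'\|_F\qquad(A,A'\in\mathcal A).$$

*Proof.* Let $\iota=(K,\tau)$ range over $\mathcal F\times\{0,\lambda\}$. Fix $A\in\mathcal A$, let $z_\iota$ attain $F_\iota$, and put $\rho_\iota(A)=Az_\iota-y$.

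The point $(Az_\iota,\sqrt\tau z_\iota)$ is the projection of $(y,\sqrt\tau x)$ onto the symmetric convex set $\{(Az,\sqrt\tau z):z\in K\}$. If $\Pi$ denotes this projection, then $\Pi-I$ is odd and nonexpansive. Hence, for a unit vector $\theta$, the function

$$\varphi(x,e)=\langle\theta,\rho_\iota(A)\rangle$$

is odd in $(x,e)$, $C$-Lipschitz in $x$ and 1-Lipschitz in $e$.

The function $\mathbb E_e\varphi$ is odd and $C$-Lipschitz in $x$, so (2) applies to it after rescaling. Given $x$, the difference $\varphi-\mathbb E_e\varphi$ is subgaussian with variance proxy $\sigma^2/m\le\kappa/d$. Therefore $\mathbb E\exp(cd\varphi^2)\le3$.

For a nonzero matrix $V$, the singular value decomposition expresses $\|V^T\rho_\iota\|^2/\|V\|_F^2$ as a convex combination of such squares $\varphi^2$. Jensen's inequality gives

$$\mathbb E\exp\big(cd\,\|V^T\rho_\iota\|^2/\|V\|_F^2\big)\le3.$$

There are at most $2n^C$ indices. Summing over them and applying Jensen's inequality again, we obtain

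$$\mathbb E\max_\iota\|V^T\rho_\iota(A)\|\le C\sqrt{\frac{\log n}d}\,\|V\|_F. \tag{11}$$

Now take $V=A'-A$, keeping $x$ and $e$ fixed. Under $A'$, the residual of $z_\iota$ is $\rho_\iota(A)+V(z_\iota-x)$. Since $\|z_\iota-x\|\le4$,

$$F_\iota(A')-F_\iota(A)\le8\|V^T\rho_\iota(A)\|+16\|V\|_F^2.$$

The same holds with $A$ and $A'$ interchanged. By (11),

$$|\Theta(A')-\Theta(A)|\le C\sqrt{\frac{\log n}d}\,\|V\|_F+16\|V\|_F^2.$$

Since $\mathcal A$ is convex, we may divide $[A,A']$ into equal pieces and sum this estimate. The quadratic terms vanish as the number of pieces grows. $\square$

### E. Generalization error bounds

**Theorem IV.6.** *In the setting of Section III, let $\mathcal D$ have effective dimension $d$, and let Assumption IV.1 hold. Suppose that*

$$k\ge\frac{C}{(\gamma\sigma)^{12}}\,\frac nd\,\log^3n,\qquad s\ge\frac{C}{(\gamma\sigma)^{12}}\,n^2\log^2n. \tag{12}$$

*Then, with probability at least $1-\exp(-n/4)$, for every $N$ and every frame $W\in\mathbb R^{N\times n}$,*

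$$\mathcal L(W)\le\hat{\mathcal L}(W)+C\gamma.$$

*Proof.* Fix a family $\mathcal F$. Extend the restriction of $\Theta$ to $\mathcal A$ to a function $\tilde\Theta:\mathbb R^{m\times n}\to[0,1]$ with the same Lipschitz constant. By (7),

$$\mathbb E\tilde\Theta\le2\eta+\mathbb P(A\notin\mathcal A)\le3\eta.$$

By Proposition IV.5, the average $k^{-1}\sum_i\tilde\Theta(A_i)$ is $C\sqrt{\log n/(kmd)}$-Lipschitz in the underlying standard Gaussian entries. Thus

$$\mathbb P\Big(\frac1k\sum_{i=1}^k\tilde\Theta(A_i)>4\eta\Big)\le\exp\Big(-\frac{c\eta^2kmd}{\log n}\Big)\le\exp(-2H). \tag{13}$$

Let $Z_j$ be the value of $Z$ on the $j$th training sample. We apply Hoeffding's inequality to the $Z_j$, conditionally on the matrices, and also to the $\pi_{\mathcal F}(x_j)$. Each of the inequalities

$$\frac1s\sum_jZ_j\le\frac1k\sum_i\Theta(A_i)+\eta,\qquad\mathbb E\pi_{\mathcal F}(x)\le\frac1s\sum_j\pi_{\mathcal F}(x_j)+\eta \tag{14}$$

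fails with probability at most $\exp(-2s\eta^2)\le\exp(-2H)$.

Take a union bound over the at most $\exp(H)$ families. In addition, by Markov's inequality, at most $\eta k$ training matrices lie outside $\mathcal A$, except with probability $\eta^{-1}\exp(-n/2)$. The total failure probability is at most $\exp(-n/4)$.

On the remaining event, (13) and (14) give $s^{-1}\sum_jZ_j\le6\eta$ for every family. For any frame $W$, take $\mathcal F=\mathcal F_W$. Lemma IV.4(b), then (14), then Lemma IV.4(a) give

$$\mathcal L(W)\le\mathbb E\pi_{\mathcal F}(x)+C\gamma\le\frac1s\sum_j\pi_{\mathcal F}(x_j)+C\gamma\le\hat{\mathcal L}(W)+\frac{C\eta}\lambda+C\gamma.$$

In the last step, the samples whose matrix lies outside $\mathcal A$ contribute at most $\eta$. Since $\eta/\lambda=\gamma$, the proof is complete. $\square$

**Corollary IV.7.** *Under the same assumptions, let $\hat W$ minimize $\hat{\mathcal L}$ over all frames, up to an additive $\gamma$. With probability at least $1-\exp(-n/4)-\exp(-2k\gamma^2)$,*

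$$\mathcal L(\hat W)\le\inf_W\mathcal L(W)+C\gamma.$$

*Proof.* Fix $W^*$ with $\mathcal L(W^*)\le\inf_W\mathcal L(W)+\gamma$. Its average losses on the $k$ batches are independent and lie in $[0,1]$. Hoeffding's inequality gives $\hat{\mathcal L}(W^*)\le\mathcal L(W^*)+\gamma$, except with probability $\exp(-2k\gamma^2)$. Now apply Theorem IV.6 to $\hat W$. $\square$

**Comparison with related work.** The bounds in [1], [4] rest on Lipschitz continuity of a finite network with respect to $W$. Theorem IV.6 needs no continuity of the decoder, permits $N\gg s$, and allows the test matrix to be new. In return, it assumes Gaussian measurements and has a worse dependence on the accuracy. We have not optimized the exponent in (12).

## V. Necessity of Several Matrices

### A. Analysis operators versus synthesis dictionaries

For a dictionary $\Psi$ of rank $n$, the synthesis decoder returns $\Psi\hat u$, where $\hat u$ minimizes $\|u\|_1$ subject to $\|A\Psi u-y\|\le\varepsilon$. Equivalently, it solves (1) with the norm whose unit ball is the symmetric convex hull of the columns of $\Psi$. We define its losses as in Section III.

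**Theorem V.1.** *Let $\varepsilon=2\sigma$, and let $\mathcal D$ be uniform on the unit sphere of a subspace of dimension $p\le m/9$.*

*(a) If $(k+1)p\le n/4$, there is a frame with at most $Cn/\sigma^2$ rows, depending only on $A_1,\dots,A_k$, such that for every $s$,*

$$\mathbb E\hat{\mathcal L}\le C\sigma+C\exp(-cm),\qquad\mathbb E\mathcal L\ge1-C\sqrt\sigma. \tag{15}$$

*(b) If $p+\log k\le\sigma m$, there is a finite synthesis dictionary, depending only on $A_1,\dots,A_k$, that satisfies (15).*

*The expectations are over the training set, and both statements hold for every choice of solutions.*

For a small fixed $\sigma$, part (a) shows that the order $n/d$ in (12) cannot be improved beyond logarithms. Part (b) shows that no subexponential number of matrices gives the corresponding bound for all synthesis dictionaries.

*Proof.* Let $E$ be the signal subspace. If the least singular value of $A_i|_E$ is at least $1/2$, put

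$$\Xi_i=(A_i|_E)^+A_i|_{E^\perp}.$$

Otherwise put $\Xi_i=0$; this happens with probability at most $\exp(-cm)$. For $f\in E^\perp$, let $\nu(f)=\sum_i\|\Xi_if\|$ in case (a), and $\nu(f)=\max_i\|\Xi_if\|$ in case (b). Define the norm

$$R_0(a+f)=\|a\|+2\nu(f)+\sqrt\sigma\,\|f\|\qquad(a\in E,\ f\in E^\perp).$$

We choose a regularizer $R$ with $R_0\le R\le(1+\sigma)R_0$. In case (a), we use that a $q$-dimensional Euclidean space embeds into $l_1$ with distortion $1+\sigma$ using $Cq/\sigma^2$ coordinates [16], [21]. Applying this to each term gives $R=\|W\cdot\|_1$ with the stated number of rows. In case (b), we approximate the unit ball of $R_0$ by a symmetric polytope.

*Training loss.* With probability at least $1-C\exp(-cm)$, a given sample has $\|e\|\le2\sigma$ and $\|(A_i|_E)^+\|\le2$. Then $x$ is feasible, so every solution $\hat x=a+f$ satisfies $R_0(\hat x)\le1+\sigma$ and $\|A_i(\hat x-x)\|\le4\sigma$. Applying $(A_i|_E)^+$ gives

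$$\|a-x+\Xi_if\|\le8\sigma.$$

Thus $\|a\|\ge1-8\sigma-\nu(f)$, and consequently $\nu(f)+\sqrt\sigma\|f\|\le9\sigma$. It follows that $\|a-x\|\le17\sigma$ and $\|f\|\le9\sqrt\sigma$. This proves the first bound.

*True loss.* Let $S=\bigcap_i\ker\Xi_i\subset E^\perp$ in case (a), and $S=E^\perp$ in case (b). In both cases $\dim S\ge3n/4\ge3m/2$. For a new matrix $A$, the restriction $A|_S$ is independent of $y$. The vector $f_0=(A|_S)^+y$ is feasible, and the formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\|f_0\|^2=\frac{(1+\sigma^2)m}{\dim S-m-1}\le6.$$

Every solution $\hat x=a+f$ has $\|a\|\le R(f_0)\le4\nu(f_0)+2\sqrt\sigma\|f_0\|$, and its loss is at least $1-2\|a\|$.

In case (a), $\nu(f_0)=0$. In case (b), condition on $f_0$ and on the restrictions $A_i|_E$. Each $\|\Xi_if_0\|$ is then at most $2\|f_0\|/\sqrt m$ times the norm of a standard Gaussian vector in $\mathbb R^p$. Hence

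$$\mathbb E\nu(f_0)\le C\sqrt{(p+\log k)/m}\le C\sqrt\sigma.$$

This proves the second bound in both cases. $\square$

### B. A single matrix

With one matrix, unrestricted operators can overfit even when the matrix is not changed. The next example has effective dimension of order $n$, so polylogarithmically many matrices would suffice by Theorem IV.6.

**Proposition V.2.** *Let $k=1$, $m\ge2$, $\sigma\le1/4$ and $\varepsilon=2\sigma$. Let $\mathcal D$ be uniform on the unit sphere of $\mathbb R^n$. For every $s$, there is a frame, depending on the training set, with $\mathbb E\hat{\mathcal L}\le C\sigma^2+C\exp(-cm)$. Yet every decoder has expected loss at least $1/4$ on a new signal, whether the matrix is kept or replaced.*

*Proof.* Write $A=A_1$, and let $u_1,\dots,u_{n-m}$ be an orthonormal basis of $\ker A$. Consider the indices $j$ with $\|y_j\|>\varepsilon$; if there are none, take any frame. For these indices put

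$$y_j'=(1-\varepsilon/\|y_j\|)y_j,\qquad z_j=A^+y_j'+P_{\ker A}x_j.$$

Almost surely no two $y_j$ are collinear. We can therefore choose $a_j$ orthogonal to $y_j$ and to none of the other measurement vectors. Define

$$R_1(z)=\sum_j\sum_{l=1}^{n-m}\max\Big\{\Big|\langle u_l,z\rangle-\langle u_l,x_j\rangle\frac{\langle y_j',Az\rangle}{\|y_j'\|^2}\Big|,\ \beta|\langle a_j,Az\rangle|\Big\}.$$

Since $2\max\{|a|,|b|\}=|a+b|+|a-b|$, this is an analysis $l_1$-regularizer. On the affine space $Az=y_j'$, its $j$th group equals $\sum_l|\langle u_l,z-x_j\rangle|$. For large $\beta$, every other term attains its minimum over this space at $z_j$. Thus $z_j$ is the unique minimizer of $R_1$ there.

Choose $B$ with $\|v\|\le\|Bv\|_1\le(1+\Gamma^{-2})\|v\|$, and let $\|Wz\|_1=\Gamma\|BAz\|_1+R_1(z)$. Then $W$ is a frame. The vector $y_j'$ is the unique shortest point within distance $\varepsilon$ of $y_j$. Comparing a solution $\hat x_j$ with $z_j$ therefore shows that, as $\Gamma\to\infty$,

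$$A\hat x_j\to y_j',\qquad R_1(\hat x_j)\le R_1(z_j)+o(1).$$

The solutions are bounded, because $\|A\cdot\|+R_1$ is a norm, and hence they converge to $z_j$. Fix $\Gamma$ so that all of them are within $\sigma$ of their limits.

Now $\|z_j-x_j\|\le\|A^+\|(\varepsilon+\|e_j\|)$. For each $j$, with probability at least $1-C\exp(-cm)$, we have $\|A^+\|\le3$, $\|e_j\|\le2\sigma$ and $\|y_j\|>\varepsilon$. This proves the training bound.

For a new signal, changing the sign of $P_{\ker A}x$ preserves its distribution and its measurements. For at least one of the two signs, the loss is at least $\|P_{\ker A}x\|^2$. The expected loss is therefore at least $(1-m/n)/2\ge1/4$. $\square$

## VI. Structure of the Learned Operator

We first show that large redundancy brings little benefit on new matrices.

**Corollary VI.1.** *Under Assumption IV.1, every frame $W$ contains at most $C\eta^{-2}n\log n$ rows that, after reweighting, form a frame $W'$ with $\mathcal L(W')\le\mathcal L(W)+C\gamma$.*

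*Proof.* Take $W'$ from Theorem II.1. The family $\mathcal F=\mathcal F_W$ serves for both operators. Lemma IV.4(b) gives $\mathcal L(W')\le\mathbb E\pi_{\mathcal F}+C\gamma$. Lemma IV.4(a) and (7) give $\mathbb E\pi_{\mathcal F}\le\mathcal L(W)+C\gamma$. $\square$

The size of $\|Wz\|_1$ has no meaning until the scale of $W$ is fixed. We fix it by a matrix $\Phi\in\mathbb R^{n\times N}$ that approximately inverts $W$, and write $\|\Phi\|_{1\to2}$ for its largest column norm. The next proof uses a classical trace duality argument from Banach space theory; see [23].

**Theorem VI.2.** *Let $n>25m$. For every frame $W$ there is a matrix $\Phi$, depending only on $W$ and $m$, with $\|I-\Phi W\|_F\le5\sqrt m$, such that*

$$\mathbb E\operatorname{dist}(x,\mathcal S_W)^2\le\mathcal L(W)+C\exp(-cm),\quad\text{where }\mathcal S_W=\{z:\|\Phi\|_{1\to2}\|Wz\|_1\le10\sqrt m\}.$$

*In particular, on the event of Theorem IV.6, every frame satisfies $\mathbb E\operatorname{dist}(x,\mathcal S_W)^2\le\hat{\mathcal L}(W)+C\gamma$.*

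*Proof.* Let $T=\{z:\|z\|\le1,\ \|Wz\|_1\le t\}$ and $h_T(g)=\max_{z\in T}\langle g,z\rangle$. As $t$ grows, $\mathbb Eh_T(g)$ increases continuously from $0$ to $\mathbb E\|g\|>4\sqrt m$. Choose $t$ so that $\mathbb Eh_T(g)=4\sqrt m$. Since $h_T$ is 1-Lipschitz, $\mathbb Eh_T(g)^2\le16m+1\le25m$.

Let $w_j^T$ be the rows of $W$. For any $V\in\mathbb R^{n\times n}$, the Cauchy–Schwarz and Minkowski inequalities give

$$\operatorname{tr}V=\mathbb E\langle g,Vg\rangle\le\mathbb E\Big[h_T(g)\Big(\frac{\|WVg\|_1}t+\|Vg\|\Big)\Big]\le5\sqrt m\Big(\frac1t\sum_j\|V^Tw_j\|+\|V\|_F\Big).$$

The right side is the maximum of $\operatorname{tr}(VX)$ over the compact convex set

$$\big\{X=\Phi W+Y:\ \|\Phi\|_{1\to2}\le5\sqrt m/t,\ \|Y\|_F\le5\sqrt m\big\}.$$

By separation, this set contains $I$. This supplies $\Phi$.

Next, Theorem II.2 and Gaussian concentration give

$$\mathbb P\Big(\min_{\|u\|=1}\max_{z\in T}\langle u,Az\rangle<1\Big)\le2\,\mathbb P\big(h_T(g)-\|h\|\le\sqrt m\big)\le2\exp(-m).$$

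Outside this event, $AT$ contains the unit ball, so every solution of (1) has $\|W\hat x\|_1\le t\|y\|$. Since $\|y\|\le2$ with probability at least $1-\exp(-cm)$, we have $\hat x\in\mathcal S_W$ with probability at least $1-C\exp(-cm)$. Also $0\in\mathcal S_W$, so on that event $\operatorname{dist}(x,\mathcal S_W)^2\le\ell(\hat x,x)$. Taking expectations finishes the proof. $\square$

The level $\sqrt m$ is the $l_1$-norm of a flat $m$-sparse unit vector. For comparison, a uniformly random unit vector $\theta$ satisfies

$$\|\Phi\|_{1\to2}\,\mathbb E\|W\theta\|_1\ge\sqrt{\frac2{\pi n}}\operatorname{tr}(\Phi W)\ge\sqrt{\frac2\pi}\,\big(\sqrt n-5\sqrt m\big).$$

Thus, when $m/n$ is small, a small training loss over enough matrices forces $W$ to sparsify most signals, up to their reconstruction error. No sparsity assumption on $\mathcal D$ was made.

## VII. Conclusion and Future Work

For noisy Gaussian CS at a fixed ratio, we determined up to logarithms how many measurement matrices make the training error of every analysis operator a reliable upper estimate of its error on a new matrix. The answer is $n/d$, and it does not depend on the redundancy. No such guarantee holds with one matrix, or for unrestricted synthesis dictionaries with subexponentially many matrices.

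Our results concern exact solutions of (1). They do not cover DECONET at finite depth, which would be a natural next step. The lower bounds exhibit operators that overfit, but do not show that a particular training algorithm finds them. It also remains open to remove the logarithms, to find the optimal dependence on accuracy and noise level, and to treat structured measurements such as randomly subsampled Fourier matrices.

## References

[1] V. Kouni and Y. Panagakis, "DECONET: an unfolding network for analysis-based compressed sensing with generalization error bounds," arXiv:2205.07050.

[2] A. Behboodi, H. Rauhut and E. Schnoor, "Compressive sensing and neural networks from a statistical learning perspective," in *Compressed Sensing in Information Processing*, 2022.

[3] E. Schnoor, A. Behboodi and H. Rauhut, "Generalization error bounds for iterative recovery algorithms unfolded as neural networks," arXiv:2112.04364.

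[4] V. Kouni and Y. Panagakis, "Generalization analysis of an unfolding network for analysis-based compressed sensing," arXiv:2303.05582.

[5] V. Kouni, "Adversarial generalization of unfolding (model-based) networks," arXiv:2509.15370.

[6] A. Shultzman, E. Azar, M. R. D. Rodrigues and Y. C. Eldar, "Generalization and estimation error bounds for model-based neural networks," arXiv:2304.09802.

[7] H.-H. Chou, J. Maly and H. Rauhut, "Compressive sensing – introduction and relations to deep learning," arXiv:2608.24211.

[8] G. Peyré and J. Fadili, "Learning analysis sparsity priors," *SampTA*, 2011.

[9] G. S. Alberti, E. De Vito, T. Helin, M. Lassas, L. Ratti and M. Santacesaria, "Learning sparsity-promoting regularizers for linear inverse problems," arXiv:2412.16031.

[10] M. Seibert, J. Wörmann, R. Gribonval and M. Kleinsteuber, "Learning co-sparse analysis operators with separable structures," arXiv:1503.02398.

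[11] D. Gilton, G. Ongie and R. Willett, "Model adaptation for inverse problems in imaging," *IEEE Trans. Comput. Imaging*, 2021.

[12] A. Gossard and P. Weiss, "Training adaptive reconstruction networks for blind inverse problems," *SIAM J. Imaging Sci.*, 2024.

[13] J. Tachella, D. Chen and M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *J. Mach. Learn. Res.*, 2023.

[14] M. Talagrand, "Embedding subspaces of $L_1$ into $l_1^N$," *Proc. Amer. Math. Soc.*, 1990.

[15] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

[16] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *COLT*, 2015.

[18] M. Stojnic, "A framework to characterize performance of LASSO algorithms," arXiv:1303.7291.

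[19] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, 2014.

[20] Q. Han, "Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions," *Ann. Statist.*, 2023.

[21] T. Figiel, J. Lindenstrauss and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, 1977.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.
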